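# A SHORT PROOF OF THE CONVERGENCE RATE IN THE SPARSE FACTOR MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wu, Dou and Zhang (2026) state a convergence rate for an $L_1$-constrained estimator of the factor loading space, under polynomial tails and polynomial $\alpha$-mixing. This paper derives the rate from the triangle inequality and a telescoping sum. Only classical covariance inequalities are quoted, and the bound holds in expectation for finite samples. The rate is obtained whenever $p^{1-2\delta}=O\{(n/\log p)^{l-2}\}$, where $\delta$ is the sparse index and $l>2$ governs the tails. The original hypotheses imply this restriction when $l>3-2\delta$. For every smaller $l$, a counterexample shows that the original statement is false as printed. The same example shows that the exponent $l-2$ cannot be increased.

*Key words and phrases:* $\alpha$-mixing, High dimensional time series, Maximal inequality, Sparse factor model.

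## 1. Introduction

A factor model attributes the serial dependence of $p$ observed series to a few latent ones. When the noise is white, the loading space is spanned by the leading eigenvectors of a matrix $\mathbf M$ built from lagged autocovariances, see Lam et al. (2011). Wu et al. (2026) estimate this space from $n$ observations under the constraint that each of the $r$ loading vectors has $L_1$ norm at most $p^\delta$. Their main result, Theorem 2, asserts that

$$
\big\|\widehat\Theta\widehat\Theta^T-\Theta\Theta^T\big\|_F^2=O_p\left(\frac{\sqrt{\lambda_1}\,p^{\delta}}{\lambda_r}\sqrt{\frac{p\log p}{n}}\right),\tag{1.1}
$$

where $\lambda_i$ is the $i$-th largest eigenvalue of $\mathbf M$. Their Theorem 1 is the analogue for the leading vector. They choose their tail and mixing conditions so that Fuk–Nagaev inequalities apply, as in Chang et al. (2018). Such inequalities are usually proved by coupling with independent variables, see Theorem 6.2 of Rio (2017).

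We give a short proof of (1.1) based on two observations. First, the square root of the estimation criterion is a seminorm of the autocovariances. The triangle inequality therefore linearizes the problem, and $\widehat{\mathbf M}-\mathbf M$ never has to be expanded or bounded. Second, a maximum of partial sums is dominated by a logarithmic potential whose increments involve only bounded weights. A covariance inequality controls each increment, which removes the need for coupling or a Fuk–Nagaev inequality. We have not seen the supplement containing the original proofs, so this comparison is with the route described in the published text.

The statement itself needs a correction. We prove (1.1) as printed when $l>3-2\delta$, and we show that it is **false** as printed for every $l<3-2\delta$. For all $l>2$, we prove it under a growth condition on $p$ whose exponent is best possible.

Several ingredients are borrowed. The curvature bound in Lemma 1 is that of Vu and Lei (2012, 2013), whose analysis of constrained PCA for independent sub-Gaussian data is the closest earlier argument. Truncation with alternating blocks is classical, and is used in Rio (2017). The potential comes from the analysis of exponential weights in online learning, see Cesa-Bianchi and Lugosi (2006). Lemma 3 combines a standard fact about $L_1$ balls (see Plan and Vershynin (2013)) with a random sampling estimate of the kind studied by Kwapień and Schütt (1985).

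Among related work, Guo et al. (2021) and Liu and Wang (2025) study other sparse estimators based on autocovariances, under light tails. Hill (2025) bounds moments of maxima of dependent means through Gaussian approximation.

Section 2 recalls the model and the estimator, and Section 3 states the results. Section 4 constructs the counterexample, and Section 5 concludes. Complete proofs follow in the Supplementary Materials.

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $L_1$ and Euclidean norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal M(\mathbf H)$ for the column space of $\mathbf H$. The vector of ones is $\mathbf 1$, the indicator vector of a set $G$ is $\mathbf 1_G$, and $x_+=\max(x,0)$. In the upper bounds, $C$ denotes a constant depending only on $l,\tau,r,k_0$ and the constants in Conditions 5 and 6.

## 2. Models and the Estimation

### 2.1 Sparse Factor Model

The $p$-dimensional observations satisfy

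$$
\mathbf y_t=\Theta\mathbf x_t+\epsilon_t,\qquad t=1,\dots,n,\tag{2.1}
$$

with loading matrix $\Theta=(\theta_1,\dots,\theta_r)$. The number of factors $r<p$ is fixed and known. Fix $k_0\ge1$, assume $n\ge 2k_0$, and put

$$
\Sigma_y(k)=\operatorname{Cov}(\mathbf y_{t+k},\mathbf y_t),\qquad \mathbf M=\sum_{k=1}^{k_0}\Sigma_y(k)\Sigma_y(k)^T .
$$

The conditions are numbered as in Wu et al. (2026).

**Condition 1.** *The factors are weakly stationary, and $\operatorname{Cov}(\mathbf x_{t+k},\mathbf x_t)$ is nonsingular for $0\le k\le k_0$.*

**Condition 2.** *$\Theta^T\Theta=\mathbf I_r$ and $\|\theta_i\|_1\le p^{\delta_i}$, with $0\le\delta_i\le1/2$.*

**Condition 3.** *The noise $\epsilon_t$ is white. The entries of $\operatorname{Var}(\epsilon_t)$ and $\operatorname{Cov}(\mathbf x_{t+k},\epsilon_t)$ are bounded, and $\operatorname{Cov}(\mathbf x_t,\epsilon_{t+k})=0$ for $k>0$.*

**Condition 4.** *$\lambda_1>\dots>\lambda_r>0$.*

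By Condition 3, $\Sigma_y(k)=\Theta\operatorname{Cov}(\mathbf x_{t+k},\mathbf y_t)$ for $k\ge1$. Hence $\lambda_{r+1}=0$, and the first $r$ eigenvectors of $\mathbf M$ span $\mathcal M(\Theta)$.

### 2.2 The Estimation

With $\bar{\mathbf y}$ the sample mean, let

$$
\widehat\Sigma_y(k)=\frac1{n-k}\sum_{t=1}^{n-k}(\mathbf y_{t+k}-\bar{\mathbf y})(\mathbf y_t-\bar{\mathbf y})^T,\qquad \widehat{\mathbf M}=\sum_{k=1}^{k_0}\widehat\Sigma_y(k)\widehat\Sigma_y(k)^T .
$$

The estimator $\widehat\Theta$ is any measurable solution $\mathbf V=(\mathbf v_1,\dots,\mathbf v_r)$ of

$$
\max\ \operatorname{tr}(\mathbf V^T\widehat{\mathbf M}\mathbf V)\quad\text{subject to}\quad \mathbf V^T\mathbf V=\mathbf I_r,\ \ \|\mathbf v_i\|_1\le p^{\delta_i}.\tag{2.2}
$$

The leading vector $\widehat\theta_1$ is any measurable solution of

$$
\max\ \mathbf v^T\widehat{\mathbf M}\mathbf v\quad\text{subject to}\quad\|\mathbf v\|_2=1,\ \ \|\mathbf v\|_1\le p^{\delta_1}.\tag{2.3}
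$$

**Remark 1.** *(i) Wu et al. (2026) write $\|\theta_i\|_1\asymp p^{\delta_i}$. Condition 2 makes explicit that the true loadings satisfy the constraint in (2.2). Multiplying all radii by a fixed $c\geq1$ changes only the constants below.*

*(ii) The trace in (2.2) does not order the columns, so the leading vector requires a convention. Definition (2.3) is their equation (2.5). Remark 3 treats the other natural convention.*

## 3. Asymptotic theory

The constants in the next two conditions do not depend on $n$ or $p$.

**Condition 5.** *For some $l>2$ and $\tau>0$, $\sup_{i,t}P(|y_{i,t}|>u)=O\{u^{-2(l+\tau)}\}$ as $u\to\infty$.*

**Condition 6.** *The process $(\mathbf x_t,\epsilon_t)$ is weakly stationary, and its $\alpha$-mixing coefficients satisfy $\alpha_k=O\{k^{-(l-1)(l+\tau)/\tau}\}$.*

Define

$$
\kappa(\delta)=p^{1-2\delta}\left(\frac{\log p}{n}\right)^{l-2}.
$$

**Theorem 1.** *Suppose that Conditions 1–6 hold and that $\theta_1$ is the leading eigenvector of $\mathbf M$. Then*

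$$
E\big\|\widehat\theta_1\widehat\theta_1^T-\theta_1\theta_1^T\big\|_F^2\le C\{1+\kappa(\delta_1)^{1/4}\}\frac{\sqrt{\lambda_1}\,p^{\delta_1}}{\lambda_1-\lambda_2}\sqrt{\frac{p\log p}{n}} .
$$

**Theorem 2.** *Suppose that Conditions 1–6 hold with $\delta_1=\dots=\delta_r=\delta$. Then*

$$
E\big\|\widehat\Theta\widehat\Theta^T-\Theta\Theta^T\big\|_F^2\le C\{1+\kappa(\delta)^{1/4}\}\frac{\sqrt{\lambda_1}\,p^{\delta}}{\lambda_r}\sqrt{\frac{p\log p}{n}} .
$$

**Corollary 1.** *In the setting of Theorem 2, the rate (1.1) holds in each of the following cases:*

*(i) $\kappa(\delta)=O(1)$;*

*(ii) $l>3-2\delta$ and the eigenvalues of $\widehat{\mathbf M}$ are distinct;*

*(iii) $l\ge3$ and $\lambda_r=O(p^{4\delta})$, with $p$ arbitrary.*

The next theorem shows that the factor involving $\kappa$ cannot be deleted.

**Theorem 3.** *Let $l>2$, $\tau>0$, $0\le\delta<1/2$ and $\beta>l+\tau-2$, and suppose that $\beta<1$ or $\delta=0$. Put $p=\lceil n^{\beta/(1-2\delta)}\rceil$. There are models satisfying Conditions 1–6, with $r=k_0=1$ and $\|\theta_1\|_1\asymp p^\delta$, for which the rate in (1.1) tends to zero while*

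$$
\liminf_{n\to\infty}P\Big(\big\|\widehat\Theta\widehat\Theta^T-\Theta\Theta^T\big\|_F^2\ge1\Big)\ge e^{-1}.
$$

*If $\beta<1-2\delta$, the eigenvalues of $\widehat{\mathbf M}$ are almost surely distinct for large $n$.*

**Remark 2.** *(i) Distinctness of the eigenvalues of $\widehat{\mathbf M}$ is a hypothesis of the original theorem. Thus Corollary 1(ii) is that theorem for $l>3-2\delta$. For $l<3-2\delta$, Theorem 3 refutes it: take $\tau$ small and $l+\tau-2<\beta<1-2\delta$.*

*(ii) Since $\tau$ may be arbitrarily small, Theorem 3 also shows that the exponent $l-2$ in Corollary 1(i) cannot be replaced by a larger number depending only on $l$.*

*(iii) Corollary 1(iii) includes the regime $\lambda_i=O(p^{2\delta})$ considered by Wu et al. (2026).*

## 4. A Counterexample

In the following model, a rare shock to all series is followed one period later by a larger shock to a small group. The estimator mistakes that group for the support of the loading.

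**Example 1.** Take the parameters of Theorem 3. Put $\nu=l+\tau$, $h=\lfloor p^{2\delta}\rfloor$ and $d=\lfloor p/h\rfloor\asymp n^\beta$. Choose disjoint sets $G_1,\dots,G_d$ of $h$ coordinates each, and let $\theta_1=\mathbf 1_{G_1}/\sqrt h$. Consider mutually independent i.i.d. sequences with the following laws:

- $e_t,f_t\sim N(0,1)$ and $\mathbf g_t\sim N(0,\mathbf I_p)$;
- $\xi_t=\pm1$ with probability $1/(2n)$ each, and $\xi_t=0$ otherwise;
- $\zeta_t$ is uniform on $\{\pm\mathbf 1_{G_2},\dots,\pm\mathbf 1_{G_d}\}$.

With $b_1=n^{1/(2\nu)}$ and $b_2=(nd)^{1/(2\nu)}$, define

$$
x_t=\sqrt h\,\{c_1(e_t+e_{t-1})+c_2f_{t-1}\},\qquad
\epsilon_t=\mathbf g_t+(f_t+b_1\xi_t)\mathbf 1+b_2\xi_{t-1}\zeta_t .
$$

If $\beta<1$, take $c_1^2=\sqrt{d/n}\,\log n$ and $c_2=0$. Otherwise $h=1$, and we take $c_1^2=c_2=n^{-1/2}\log n$.

The failure does not depend on a vanishing factor. The proof also applies with $\nu=5/2$, $\beta=9/10$, $c_1=1$ and $c_2=0$. For $\delta=0$ this gives a fixed Gaussian MA(1) factor independent of the noise, with $\lambda_1=1$ and $p\asymp n^{9/10}$.

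## 5. Conclusions and discussions

The rate (1.1) follows from one deterministic inequality and one second moment bound. With polynomial tails it requires a limit on the dimension, and we have found the best exponent that depends only on $l$.

We have not determined the best exponent for each fixed $\tau$. In particular, when $l\le3-2\delta\le l+\tau$ and $\kappa(\delta)$ is unbounded, Theorem 2 still applies, but we do not decide whether its extra factor is needed under the original hypotheses. As in the original theorems, all results concern global maximizers.

## Supplementary Materials

### S1. Technical lemmas

Put $\nu=l+\tau$, $a=(l-1)\nu/\tau$ and $\omega=\sqrt{(\log p)/n}$. The means $Ey_{i,t}$ are bounded and do not depend on $t$, and subtracting them leaves $\widehat{\mathbf M}$ unchanged. We may therefore assume that $E\mathbf y_t=0$ and $P(|y_{i,t}|>u)\le Cu^{-2\nu}$ for all $u>0$.

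Let $\mathbf A=(\Sigma_y(1),\dots,\Sigma_y(k_0))$ and let $\widehat{\mathbf A}$ be its sample version, so that $\mathbf M=\mathbf A\mathbf A^T$ and $\widehat{\mathbf M}=\widehat{\mathbf A}\widehat{\mathbf A}^T$. For $1\le s\le\sqrt p$, define

$$
K_s=\{\mathbf u:\|\mathbf u\|_2\le1,\ \|\mathbf u\|_1\le s\},\qquad
|\mathbf v|_s=\max_{\mathbf u\in K_s}|\mathbf u^T\mathbf v|,\qquad
\Delta_s=\max_{\mathbf u\in K_s}\|(\widehat{\mathbf A}-\mathbf A)^T\mathbf u\|_2 .
$$

We quote two covariance inequalities, from Davydov (1968) and Dehling and Philipp (1982). Let $X$ and $Y$ be measurable with respect to $\sigma$-fields $\mathcal F$ and $\mathcal G$, and let $\alpha=\sup_{F\in\mathcal F,G\in\mathcal G}|P(F\cap G)-P(F)P(G)|$. There is an absolute constant $C_0$ with the following properties. For real $X,Y$ and $\gamma>2$,

$$
|\operatorname{Cov}(X,Y)|\le C_0\,\alpha^{1-2/\gamma}(E|X|^\gamma E|Y|^\gamma)^{1/\gamma}.\tag{S.1}
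$$

For vectors of any common dimension with $\|X\|_2\le c$ and $\|Y\|_2\le c'$ almost surely,

$$
|E(X^TY)-(EX)^T(EY)|\le C_0\,\alpha\,cc'.\tag{S.2}
$$

**Lemma 1.** *Let $\mathbf U$ and $\mathbf V$ be $p\times q$ matrices, each with orthonormal columns in $K_s$. Suppose that the first $q$ eigenvectors of $\mathbf M$ span $\mathcal M(\mathbf U)$, and that $\|\widehat{\mathbf A}^T\mathbf V\|_F\ge\|\widehat{\mathbf A}^T\mathbf U\|_F$. Then*

$$
(\lambda_q-\lambda_{q+1})\|\mathbf V\mathbf V^T-\mathbf U\mathbf U^T\|_F^2\le8q\sqrt{\lambda_1}\,\Delta_s .
$$

*Proof.* The triangle inequality gives $\|\mathbf A^T\mathbf U\|_F-\|\mathbf A^T\mathbf V\|_F\le2\sqrt q\,\Delta_s$. Both norms are at most $\sqrt{q\lambda_1}$, so

$$
\|\mathbf A^T\mathbf U\|_F^2-\|\mathbf A^T\mathbf V\|_F^2\le4q\sqrt{\lambda_1}\,\Delta_s.\tag{S.3}
$$

Let $\mathbf u_1,\dots,\mathbf u_p$ be orthonormal eigenvectors of $\mathbf M$, and put $w_i=\|\mathbf V^T\mathbf u_i\|_2^2\in[0,1]$. Since $\sum_iw_i=q$, both $\sum_{i\le q}(1-w_i)$ and $\sum_{i>q}w_i$ equal $\frac12\|\mathbf V\mathbf V^T-\mathbf U\mathbf U^T\|_F^2$. The left side of (S.3) is therefore

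$$
\sum_{i\le q}\lambda_i(1-w_i)-\sum_{i>q}\lambda_iw_i\ge\tfrac12(\lambda_q-\lambda_{q+1})\|\mathbf V\mathbf V^T-\mathbf U\mathbf U^T\|_F^2.\qquad\square\tag{S.4}
$$

**Lemma 2.** *Suppose that $\omega\le1$, and set $y_{0,t}=1$. Fix $0\le j\le p$, $0\le k\le k_0$ and $\mathcal T\subset\{1,\dots,n\}$. Let $\mathbf z_t=y_{j,t}\,\mathbf y_{t+k}$ and $\mathbf S=\sum_{t\in\mathcal T}(\mathbf z_t-E\mathbf z_t)$. For every set $I$ of $d$ coordinates,*

$$
E\max_{i\in I}S_i^2\le Cn^2(\omega^2+\sqrt d\,\omega^l).
$$

*Proof.* Put $X=\max_{i\in I}|S_i|$. We first show that, for all $x>0$ and $0<\eta\le1$,

$$
E(X-2x)_+\le C\eta^{-1}\big(d\,e^{C_1n\eta^2-\eta x}+\sqrt d\,n\eta^l\big),\tag{S.5}
$$

where the constants $C$ and $C_1$ do not depend on $x$ or $\eta$.

*Truncation.* If $\max_{i\in I}|z_{i,t}|>u$, then either $|y_{j,t}|>d^{-1/(4\nu)}\sqrt u$, or $|y_{i,t+k}|>d^{1/(4\nu)}\sqrt u$ for some $i\in I$. Thus

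$$
P\Big(\max_{i\in I}|z_{i,t}|>u\Big)\le C\sqrt d\,u^{-\nu}.\tag{S.6}
$$

Let $m=\lceil\eta^{-\tau/(\nu-1)}\rceil$ and $b=1/(2m\eta)$. Since $a+1=l(\nu-1)/\tau$, these satisfy

$$
m^{-a-1}\le\eta^l,\qquad b^{1-\nu}\le C\eta^{l-1}.
$$

Clip every $z_{i,t}$ to $[-b,b]$ and center it again. Integrating (S.6) over $u>b$ shows that this changes $X$ by at most $C\sqrt d\,n\eta^{l-1}$ in mean, which (S.5) allows.

*Blocks.* Cut $\{1,\dots,n\}$ into consecutive blocks of length $m$, the last possibly shorter. By subadditivity of the positive part, it suffices to treat the odd and even blocks separately, each with threshold $x$. The two cases are alike.

Let $\mathbf Z_1,\dots,\mathbf Z_N$ be the sums of the clipped, centered vectors over the times of $\mathcal T$ in each odd block. Keep the coordinates in $I$ and append their negatives. Then $\mathbf Z_h\in\mathbb R^{2d}$ and $|\eta Z_{h,i}|\le1$.

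Since $a(1-2/\nu)=(l-1)(\nu-2)/\tau>1$, we can fix $\gamma\in(2,\nu)$ with $a(1-2/\gamma)>1$. By (S.6) with $d=1$, the clipped variables have bounded $\gamma$-th moments. By (S.1) their covariances are summable over the lag, so $\sum_hEZ_{h,i}^2\le C_1n$. As $e^u\le1+u+u^2$ on $[-1,1]$,

$$
\prod_{h=1}^NEe^{\eta Z_{h,i}}\le e^{C_1n\eta^2}.\tag{S.7}
$$

*Telescoping.* Define

$$
F_{h,i}=\frac{e^{\eta Z_{h,i}}}{Ee^{\eta Z_{h,i}}},\qquad
W_{h,i}=e^{C_1n\eta^2-\eta x}F_{1,i}\cdots F_{h,i},\qquad
\Phi_h=\log(1+\|\mathbf W_h\|_1).
$$

By (S.7), $\Phi_N\ge\eta(\max_i\sum_hZ_{h,i}-x)_+$. By $\log(1+u)\le u$,

$$
\Phi_h-\Phi_{h-1}\le\left(\frac{\mathbf W_{h-1}}{1+\|\mathbf W_{h-1}\|_1}\right)^T(\mathbf F_h-\mathbf 1).
$$

The first vector on the right has Euclidean norm at most 1. The second has mean zero and norm at most $C\sqrt d$, because $0<F_{h,i}\le e$.

For $h=1$ the first vector is constant, so the right side has mean zero. For $h\ge2$ an even block separates the two vectors. Since $k\le k_0$ is bounded, their mixing coefficient is at most $Cm^{-a}$, and (S.2) bounds the mean by $C\sqrt d\,m^{-a}$. There are at most $n/m$ such terms, so

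$$
E\Phi_N\le\Phi_0+C\sqrt d\,n\,m^{-a-1}\le2d\,e^{C_1n\eta^2-\eta x}+C\sqrt d\,n\eta^l .
$$

This proves (S.5).

*Integration.* Put $x_0=2(C_1+2)n\omega$. For $v\ge1$, take $2x=x_0v$ and $\eta=\omega v^{-2/l}$. Since $n\omega^2=\log p$, $d\le p$ and $p\ge2$,

$$
d\,e^{C_1n\eta^2-\eta x}\le p^{1-2v^{1-2/l}}\le2^{-v^{1-2/l}}\le Cv^{-2}.
$$

Hence (S.5) gives $E(X-x_0v)_+\le C\omega^{-1}(1+\sqrt d\,n\omega^l)\,v^{2/l-2}$. This is integrable in $v$ because $l>2$, and

$$
E(X-x_0)_+^2=2x_0\int_1^\infty E(X-x_0v)_+\,dv\le Cn(1+\sqrt d\,n\omega^l).
$$

The lemma follows from $X^2\le2x_0^2+2(X-x_0)_+^2$ and $n\le Cn^2\omega^2$. $\square$

**Lemma 3.** *There is a random set $I$ of at most $p/s^2$ coordinates such that, for every fixed $\mathbf v\in\mathbb R^p$,*

$$
|\mathbf v|_s^2\le16e\,s^2\,E\max_{i\in I}v_i^2 .
$$

*Proof.* Let $h=\lceil s^2\rceil\le 2s^2$, and let $H$ index the $h$ largest $|v_i|$. Outside $H$ we have $|v_i|\le\|\mathbf v_H\|_2/s$, so $|\mathbf v|_s\le2\|\mathbf v_H\|_2$.

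Form $I$ from $d=\lfloor p/h\rfloor$ independent uniform draws. For $i\in H$, consider the event that exactly one draw falls in $H$ and that this draw equals $i$. Its probability is $(d/p)(1-h/p)^{d-1}\ge1/(2eh)$. These events are disjoint, so $E\max_{i\in I}v_i^2\ge\|\mathbf v_H\|_2^2/(2eh)$. $\square$

### S2. Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorems 1 and 2.* Apply Lemma 1 with $(\mathbf U,\mathbf V,s)=(\theta_1,\widehat\theta_1,p^{\delta_1})$ for Theorem 1, and with $(\Theta,\widehat\Theta,p^\delta)$ for Theorem 2. Write $\kappa=(p/s^2)\,\omega^{2(l-2)}$.

The entries of $\mathbf A$ are bounded, so $\lambda_1\le\|\mathbf A^T\mathbf U\|_F^2\le Cs^2p$. If $\omega>1$, the asserted rates are therefore bounded away from zero, while the loss is at most $2r$. We may thus assume $\omega\le1$, and it remains to show that

$$
E\Delta_s\le C(1+\kappa^{1/4})\,s\sqrt p\,\omega.\tag{S.8}
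$$

Draw the set $I$ of Lemma 3 independently of the data, and apply Lemma 2 conditionally on $I$. Every sum $\mathbf S$ in Lemma 2 then satisfies

$$
E|\mathbf S/n|_s^2\le Cs^2\omega^2(1+\kappa^{1/2}).\tag{S.9}
$$

Fix $1\le k\le k_0$. Let $\mathbf y^+$, $\mathbf y^-$ and $\mathbf B$ be the averages over $1\le t\le n-k$ of $\mathbf y_{t+k}$, $\mathbf y_t$ and $\mathbf y_{t+k}\mathbf y_t^T-\Sigma_y(k)$, respectively. Then

$$
\widehat\Sigma_y(k)-\Sigma_y(k)=\mathbf B-\mathbf y^+\bar{\mathbf y}^T-\bar{\mathbf y}(\mathbf y^--\bar{\mathbf y})^T .
$$

Writing $\mathbf b_j$ for the columns of $\mathbf B$, we obtain

$$
\max_{\mathbf u\in K_s}\|\{\widehat\Sigma_y(k)-\Sigma_y(k)\}^T\mathbf u\|_2
\le\Big(\sum_{j=1}^p|\mathbf b_j|_s^2\Big)^{1/2}+|\mathbf y^+|_s\|\bar{\mathbf y}\|_2+|\bar{\mathbf y}|_s\|\mathbf y^--\bar{\mathbf y}\|_2 .
$$

Since $n-k\ge n/2$, the bound (S.9) applies to $\mathbf b_j$, $\mathbf y^+$ and $\bar{\mathbf y}$. Also $E\|\bar{\mathbf y}\|_2^2$ and $E\|\mathbf y^-\|_2^2$ are at most $Cp$. The Cauchy–Schwarz inequality and a sum over $k$ give (S.8). $\square$

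*Proof of Corollary 1.* Case (i) follows from Markov's inequality.

In case (ii), the columns of $\widehat{\mathbf M}$ lie in the span of the vectors $\mathbf y_t-\bar{\mathbf y}$, so its rank is at most $n-1$. Distinct eigenvalues force $p\le n$, and then $\kappa(\delta)\le n^{3-2\delta-l}(\log n)^{l-2}\to0$.

In case (iii), the rate in (1.1) is at least a constant times $(p^{1-2\delta}\omega^2)^{1/2}$. If $p^{1-2\delta}\omega^2>1$, the bound holds because the loss is at most $2r$. Otherwise $\omega\le1$ and $\kappa(\delta)\le\omega^{2(l-3)}\le1$. $\square$

**Remark 3.** *With equal sparse indices, Theorem 1 also holds for the unit vector $\mathbf v\in\mathcal M(\widehat\Theta)$ that maximizes $\mathbf v^T\widehat{\mathbf M}\mathbf v$. Let $\sigma$ be the largest singular value of $\mathbf A^T\widehat\Theta$. The triangle inequality gives $\|\mathbf A^T\mathbf v\|_2\ge\sigma-2\sqrt r\Delta_s$. By (S.3),*

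$$
\lambda_1-\sigma^2\le\|(\mathbf I_p-\widehat\Theta\widehat\Theta^T)\mathbf A\|_F^2\le4r\sqrt{\lambda_1}\Delta_s .
$$

*Hence $\lambda_1-\mathbf v^T\mathbf M\mathbf v\le8r\sqrt{\lambda_1}\Delta_s$. Now apply (S.4) with $q=1$, followed by (S.8).*

### S3. Proof of Theorem 3

*The conditions.* In Example 1, the process $(x_t,\epsilon_t)$ is stationary and 1-dependent, and $\epsilon_t$ has conditional mean zero given the past. The coordinates of $\mathbf y_t$ and $\epsilon_t$ have bounded moments of order $2\nu$, by the choice of $b_1$ and $b_2$. Moreover, $c_1>0$, $\sqrt h\,c_2$ is bounded, and

$$
\mathbf A=\Sigma_y(1)=\mathbf 1_{G_1}(c_1^2\mathbf 1_{G_1}+c_2\mathbf 1)^T .
$$

Thus Conditions 1–6 hold. Put

$$
\mu=\sqrt{\lambda_1/(hp)}\asymp c_1^2d^{-1/2}+c_2,\qquad \rho=b_1b_2/n\asymp n^{(2+\beta)/(2\nu)-1}.
$$

Our choices give $\mu\asymp n^{-1/2}\log n$. Since $\beta>\nu-2$,

$$
\omega=o(\mu),\qquad\mu=o(\rho).\tag{S.10}
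$$

The variant at the end of Section 4 also satisfies (S.10), with $\mu\asymp n^{-0.45}$ and $\rho\asymp n^{-0.42}$. The rate in (1.1) has order $\omega/\mu$, and so tends to zero.

*The effect of one shock.* With probability $(1-1/n)^{n+1}\to e^{-1}$, exactly one of $\xi_0,\dots,\xi_n$ is nonzero and its index $t_0$ lies in $\{1,\dots,n-1\}$. Condition on any realization of $(\xi_t,\zeta_t)$ in this event. The estimates below are uniform over these realizations.

The sample is now a 1-dependent Gaussian series, with bounded variances and lag-one autocovariance $\mathbf A$, plus two spikes. The spikes are $\pm b_1\mathbf 1$ at time $t_0$ and $\pm b_2\mathbf 1_G$ at time $t_0+1$, where $G$ is one of $G_2,\dots,G_d$. We have

$$
\widehat A_{ij}=\sum_{t',t}c_{t't}\,y_{i,t'}y_{j,t},\qquad c_{t't}=\frac{I(t'=t+1)}{n-1}+O(n^{-2}).
$$

The purely Gaussian part of this sum is $A_{ij}+O(n^{-1/2})$ in $L^2$. The mixed parts are $O(b_2/n)$ in $L^2$. Both errors are $o(\rho)$. Adding the products of the spikes gives, uniformly in $L^2$,

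$$
\widehat A_{ij}=A_{ij}+o(\rho)\quad(i\in G_1),\qquad\widehat A_{ij}=\pm\rho+o(\rho)\quad(i\in G,\ j\notin G),
$$

with one common sign in the second formula.

The vector $\mathbf 1_G/\sqrt h$ is feasible, so

$$
L:=\|\widehat{\mathbf A}^T\widehat\theta_1\|_2\ge\{1-o_p(1)\}\rho\sqrt{hp}.
$$

By (S.10), the rows of $\widehat{\mathbf A}$ indexed by $G_1$ have Frobenius norm $o_p(L)$.

*Inconsistency.* Let $s=p^\delta$. An extreme point of $K_s$ with Euclidean norm below 1 would be a vertex of the $L_1$ ball of radius $s\ge1$, which is impossible. By convexity, $L$ is therefore the maximum of $\|\widehat{\mathbf A}^T\mathbf u\|_2$ over all of $K_s$.

Write $\widehat\theta_1=\mathbf u'+\mathbf u''$, with $\mathbf u'$ supported on $G_1$ and $\mathbf u''$ on its complement. If the squared loss is below 1, then $|\theta_1^T\widehat\theta_1|>1/\sqrt2$. It follows that $\|\mathbf u''\|_2\le1/\sqrt2$ and $\|\mathbf u''\|_1\le s-\sqrt{h/2}\le s/2$. Hence $\sqrt2\,\mathbf u''\in K_s$, and

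$$
L\le\|\widehat{\mathbf A}^T\mathbf u'\|_2+\|\widehat{\mathbf A}^T\mathbf u''\|_2\le o_p(L)+L/\sqrt2 .
$$

The conditional probability of this inequality tends to zero, which proves the lower bound.

*Distinct eigenvalues.* If $\beta<1-2\delta$, then $3p\le n$ for large $n$. The discriminant of the characteristic polynomial of $\widehat{\mathbf M}$ is a polynomial in the data. To see that it is not identically zero, let series $i$ equal $i$ at time $3i-2$, equal $-i$ at time $3i-1$, and vanish elsewhere. Then $\widehat{\mathbf M}=(n-1)^{-2}\operatorname{diag}(1^4,\dots,p^4)$. The term $\mathbf g_t$ gives the sample a density, so the discriminant is almost surely nonzero. $\square$
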